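\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Err}{\mathrm{E}}
\newcommand{\Stop}{\mathrm{Stop}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{A Short Proof of the Regret Bound for\\ High-dimensional Contextual Bandits without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the linear contextual bandit problem with more features than rounds and no sparsity. For this problem, Komiyama and Imaizumi bounded the regret of explore-then-commit (EtC) with the minimum-norm interpolator, and of its adaptive version (AEtC). We give a short proof of both bounds from textbook facts on sub-Gaussian variables, without importing any theorem on benign overfitting or covariance estimation. Two inequalities for the design matrix control both the estimator and the stopping rule. The proof also removes the factor $T^{\varepsilon}$ from the bound for AEtC.
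\end{abstract}

\section{Introduction}

In a multi-armed bandit problem \citep{robbins}, a learner repeatedly pulls one of $K$ arms and sees the reward of that arm only. In the linear contextual version \citep{abe}, each arm comes with $p$ features, and its mean reward is linear in them. Classical guarantees \citep{abbasi} grow with $p$ and become trivial once $p$ exceeds the number of rounds $T$. The usual remedy is to assume sparse coefficients \citep{bastani,hao}.

\citet{ki}, referred to below as KI, showed that a condition on the spectrum of the contexts can replace sparsity. Their main result is a regret bound for explore-then-commit with the minimum-norm interpolator, and it has two forms. With a tuned exploration length $L(T,K)$, the regret of EtC is $\tilde O(L(T,K))$ (their Theorem 4). When the length is chosen from the data, the regret of AEtC is $\tilde O(L(T,K)T^\varepsilon)$ for every $\varepsilon>0$ (their Theorem 9). Later work treats kernel models \citep{iwazaki} and combines spectral decay with sparsity \citep{zhao}.

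The proof in KI has two heavy parts. For the estimation error, it imports the risk bound of \citet{tb}, which builds on \citet{bllt}. For AEtC, nine lemmas establish the accuracy of the estimated trace, eigenvalues, decay rate, effective ranks and coherent rank. These rely on the covariance inequality of \citet{kl}.

In this paper, we replace both parts. First, we derive the estimation error from two inequalities for the design matrix. They bound the bias at once, and they show that each eigendirection contributes at most $O(1/N)$ to the variance with $N$ samples. This suffices for the leading directions, and a crude estimate suffices for the others. Second, we analyze the stopping rule without proving that any estimated rank is consistent. The estimated bias exceeds the empirical trace over $N$ by construction, which prevents early stopping. The estimated variance is a minimum over all ranks, so we may evaluate it at a convenient deterministic rank, which prevents late stopping. Theorems \ref{thm:etc} and \ref{thm:aetc} give the two regret bounds, the second without the factor $T^\varepsilon$. The appendix contains the complete proofs and identifies the ideas taken from earlier work.

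\section{Preliminary}

\subsection{Notation}

Throughout, $T$ is sufficiently large and $\ell:=\log T$. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$. For $p=\infty$, $\R^p$ is the space of square-summable sequences. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on the fixed parameters of the model and the algorithm, but not on $T,K,N,p$. The symbol $\tilde O(\cdot)$ also hides powers of $\ell$. A variable $Y$ is \emph{$\kappa$-sub-Gaussian} if $\Ep e^{uY}\le e^{\kappa^2u^2/2}$ for all $u\in\R$.

\subsection{Problem Setup}

There are $K\le T$ arms. In round $t\in[T]$, the learner sees centered contexts $X^{(1)}(t),\dots,X^{(K)}(t)\in\R^p$, pulls an arm $I(t)$, and receives
\[
\langle X^{(I(t))}(t),\theta^{(I(t))}\rangle+\xi(t).
\]
The contexts and noise are i.i.d.\ across rounds. Within a round, the contexts may be dependent. The covariance $\Sigma^{(i)}$ of $X^{(i)}(t)$ has finite trace and may vary with $T$. The norms $\|\theta^{(i)}\|$ and $\|\Sigma^{(i)}\|_\op$ are bounded by constants.\footnote{KI use the bound on $\|\Sigma^{(i)}\|_\op$ implicitly when they charge $\tilde O(1)$ for a round of exploration.} The regret is
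\[
R(T):=\Ep\sum_{t=1}^T\Big(\max_{i\in[K]}\langle X^{(i)}(t),\theta^{(i)}\rangle-\langle X^{(I(t))}(t),\theta^{(I(t))}\rangle\Big).
\]
We drop the superscript $(i)$ when we discuss a single arm.

\subsection{Effective Ranks}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $s_k:=\sum_{j>k}\lambda_j$. The effective ranks of \citet{bllt} are $r_k=s_k/\lambda_{k+1}$ and $R_k=s_k^2/\sum_{j>k}\lambda_j^2$. For $k\ge1$ with $s_k>0$, define
\[
V_k(N):=\frac kN+\frac N{R_k}=\frac kN+\frac{N}{s_k^2}\sum_{j>k}\lambda_j^2 .
\]
KI use the coherent rank $k^*=\min\{k:r_k\ge N\}$, the effective bias $B_{N,T}=\lambda_{k^*}$, and the effective variance $V_{N,T}=V_{k^*}(N)$. These are defined when $1\le k^*<\infty$. In that case $s_{k^*}\le s_{k^*-1}<N\lambda_{k^*}$, so
\begin{equation}\label{eq:compare}
s_{k^*}/N+V_{k^*}(N)\le B_{N,T}+V_{N,T}.
\end{equation}
We leave $k$ free, which spares us from ever computing $k^*$.

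\section{Explore-then-Commit with Interpolation}

Suppose that an arm has been pulled $N$ times. Let $\bX\in\R^{N\times p}$ contain its contexts as rows, and let $\bY=\bX\theta+\xi\in\R^N$ contain its rewards. The minimum-norm interpolator is $\hat\theta:=\bX^+\bY$, where $\bX^+$ is the Moore--Penrose inverse. If $\bX\bX^\top$ is invertible, then $\bX^+=\bX^\top(\bX\bX^\top)^{-1}$. Algorithm \ref{alg:etc} is the EtC algorithm of KI.

\begin{algorithm}[h]
\caption{Explore-then-Commit (EtC)}\label{alg:etc}
\begin{algorithmic}
\REQUIRE Exploration length $T_0\le T$.
\STATE In rounds $1,\dots,T_0$, pull the arms in cyclic order.
\STATE Compute $\hat\theta^{(i)}$ for every arm $i$.
\STATE In each round $t>T_0$, pull an arm that maximizes $\langle X^{(i)}(t),\hat\theta^{(i)}\rangle$.
\end{algorithmic}
\end{algorithm}

\section{Theory of Explore-then-Commit}

\subsection{Assumption}

We work under the distributional assumption of KI.

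\begin{assumption}[Sub-Gaussianity]\label{as:sg}
For each arm $i$, the coordinates of $X^{(i)}(t)$ in an eigenbasis of $\Sigma^{(i)}$ are $\sqrt{\lambda_j}\,Z_j$, where the $Z_j$ are independent, $\kappa_x$-sub-Gaussian and of unit variance. Given $X^{(i)}(t)$, the noise $\xi(t)$ is $\kappa_\xi$-sub-Gaussian.
\end{assumption}

\subsection{Benign Covariance}

KI focus on two spectra of the form $\lambda_j=C_\lambda j^{-\beta}$, $j\le p$, with a constant $C_\lambda>0$. We attach two numbers $S$ and $\rho$ to each.
\begin{itemize}
\item \textbf{Example 1:} $p=\infty$ and $\beta=1+T^{-a}$, where $a\in(0,1)$. Put $S=T^a$ and $\rho=T^{-a}$.
\item \textbf{Example 2:} $p\asymp T^c$ and $\beta=b\in(0,1)$, where $\max\{\frac2{2-b},\frac1{1-b^2}\}<c<\frac1{1-b}$.\footnote{KI write $p=O(T^c)$ when introducing this example and compute with $p=T^c$.} Put $S=T^{c(1-b)}$ and $\rho=0$.
\end{itemize}
In both cases, their error function is
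\begin{equation}\label{eq:err}
\Err(N)=\sqrt{S/N+\rho}.
\end{equation}

\begin{proposition}\label{prop:ex}
In Examples 1 and 2, $\tr(\Sigma)\asymp S$ and $\sum_{j\le T}\lambda_j=o(S)$. For every $N\in[T]$, there is $k=k(N)\in[T]$ with $s_k\asymp S$ and $V_k(N)\lesssim\Err(N)^2$.
\end{proposition}

\subsection{Estimation Error}

The following two inequalities drive the analysis. This subsection allows an arbitrary spectrum.

\begin{lemma}[Design matrix]\label{lem:design}
Suppose Assumption \ref{as:sg}, and let $k\ge1$ satisfy $V_k(N)\le\ell^{-4}$. With probability at least $1-4e^{-\ell^2}$,
\begin{gather}
\bX\bX^\top\succeq (s_k/4)\, I_N,\label{eq:gram}\\
\left|\frac{\|\bX v\|}{\sqrt N}-\|v\|_\Sigma\right|\lesssim\frac{\|v\|_\Sigma}{\ell}+\sqrt{\frac{s_k}N}\,\|v\|\qquad\text{for all }v\in\R^p.\label{eq:iso}
\end{gather}
\end{lemma}

\begin{theorem}[Risk bound]\label{thm:risk}
Under the conditions of Lemma \ref{lem:design}, with probability at least $1-T^{-2}$,
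\[
\|\hat\theta-\theta\|_\Sigma^2\lesssim s_k/N+\ell^2\,V_k(N).
\]
\end{theorem}

Up to the logarithm, this rate is known from \citet{tb}. The restriction $V_k(N)\le\ell^{-4}$ is harmless for us, because the regret bound is trivial when it fails.

\subsection{Regret Bound of Explore-then-Commit}

Given a positive error function $\Err(N)=\Err(N,T)$ that is nonincreasing in $N$, define
\[
N^*:=\min\{N\in\N:KN\ge T\,\Err(N)\},\qquad L=L(T,K):=KN^*.
\]
This is the exploration length of KI, taken to be a multiple of $K$.

\begin{assumption}[Error function]\label{as:err}
If $L<T$, then at $N=N^*$ every arm satisfies at least one of the following, with hidden factors common to all arms:
\begin{itemize}
\item[(a)] $\|\hat\theta-\theta\|_\Sigma=\tilde O(\Err(N))$ with probability at least $1-1/T$;
\item[(b)] $s_k/N+V_k(N)=\tilde O(\Err(N)^2)$ for some $k\ge1$.
\end{itemize}
\end{assumption}

Condition (a) is the upper half of Assumption 2 in KI, at the confidence level used in their proof. They obtain $\Err$ from $(B_{N,T}+V_{N,T})^{1/2}$, and this choice satisfies (b) by \eqref{eq:compare}. In Examples 1 and 2, Proposition \ref{prop:ex} verifies (b) for the function \eqref{eq:err}, so nothing is assumed there about the estimator.

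\begin{theorem}\label{thm:etc}
Under Assumptions \ref{as:sg} and \ref{as:err}, EtC with $T_0=\min\{L,T\}$ has regret
\[
R(T)=\tilde O(L(T,K)).
\]
Moreover, $L\asymp\max\{K^{1/3}T^{(2+a)/3},\,T^{1-a/2}\}$ in Example 1, and $L\asymp K^{1/3}T^{(2+c(1-b))/3}$ in Example 2.
\end{theorem}

These rates imply the ones listed by KI, which have $K^{2/3}$ in place of $K^{1/3}$.

\begin{proof}[Proof sketch of Theorem \ref{thm:etc}]
Exploration costs $\tilde O(L)$. Theorem \ref{thm:risk} turns (b) into (a), so each later round costs $\tilde O(\Err(N^*))=\tilde O(L/T)$. See Appendix \ref{app:etc}.
\end{proof}

\section{Adaptive Explore-then-Commit (AEtC) Algorithm}

In this section, as in KI, all arms have the spectrum of Example 1 or Example 2, and $\Err$ is given by \eqref{eq:err}. The learner does not know $C_\lambda$ or $\beta$.

\subsection{Estimator}

We recall the statistics of KI for an arm with $N$ samples. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\bX^\top\bX/N$, and let $\hat S$ be their sum. For a fixed integer $\tau\ge1$, put
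\begin{gather*}
\hat\beta=\frac1\tau\sum_{j=1}^\tau\frac{\log(\hat\lambda_j/\hat\lambda_{j+1})}{\log((j+1)/j)},\qquad
\tilde\lambda_j=\hat\lambda_1j^{-\hat\beta},\qquad
\hat k=\min\{k\ge0:\hat S/\tilde\lambda_{k+1}\ge N\},\\
\hat B=\tilde\lambda_{\hat k},\qquad
\hat V=\frac{\hat k}N+\frac N{\hat S^2}\sum_{\hat k<j\le p}\tilde\lambda_j^2 .
\end{gather*}
The statistics $\hat B,\hat V$ are defined when $\hat\lambda_{\tau+1}>0$ and $1\le\hat k<\infty$. We need only the following one-sided bounds on them.

\begin{lemma}\label{lem:plug}
Suppose Assumption \ref{as:sg} and Example 1 or 2, and fix $N\in[T]$. With probability at least $1-T^{-2}$, both of the following hold.
\begin{itemize}
\item[(i)] $\hat S\asymp S$, and $\hat B\gtrsim S/N$ whenever $\hat B$ is defined.
\item[(ii)] If $\Err(N)\le\ell^{-3}$, then $\hat B,\hat V$ are defined and $\hat B+\hat V\lesssim\Err(N)^2$.
\end{itemize}
\end{lemma}

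\subsection{Regret Bound of AEtC}

Arm $i$ passes the test $\Stop^{(i)}(N)$ if its statistics are defined and
\[
N>C_T\,\hat S\qquad\text{and}\qquad KN\ge T\sqrt{\hat B+\hat V}.
\]
KI take $C_T$ to diverge sufficiently slowly, for instance as $\log T$. We allow any $C_T=\tilde O(1)$. Algorithm \ref{alg:aetc} runs the test on a grid $\mathcal N\subset\N$, which may be any set that meets $[n,4n]$ for every $n\ge\ell$.\footnote{KI test at rounds $\lfloor e^h\rfloor$, $h\in\N$. Rounded up to multiples of $K$, these give such a grid. Their pseudocode also prints the condition $h\ge\log T$. Taken literally, it would allow no test before round $T$, so we read it as a lower bound of $\log T$ on the sample size.}

\begin{algorithm}[h]
\caption{Adaptive Explore-then-Commit (AEtC)}\label{alg:aetc}
\begin{algorithmic}
\STATE Pull the arms in cyclic order until the first round $T_0=KN$ such that $N\in\mathcal N$ and $\Stop^{(i)}(N)$ holds for all $i$. If there is no such round, set $T_0=T$.
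\STATE Compute $\hat\theta^{(i)}$ for every arm $i$.
\STATE In each round $t>T_0$, pull an arm that maximizes $\langle X^{(i)}(t),\hat\theta^{(i)}\rangle$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:aetc}
Suppose Assumption \ref{as:sg} and Example 1 or 2. Then AEtC with $C_T=\tilde O(1)$ has regret
\[
R(T)=\tilde O(L(T,K)).
\]
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{thm:aetc}]
By Lemma \ref{lem:plug}(ii), the test is passed after $O(L)$ rounds. By Lemma \ref{lem:plug}(i), passing it at $N$ certifies $\sqrt{S/N}\lesssim KN/T\lesssim L/T$. Theorem \ref{thm:risk} then bounds the error by $\tilde O(L/T)$. See Appendix \ref{app:aetc}.
\end{proof}

\appendix

\section{Limitations}

\begin{itemize}
\item \textbf{Sharpness of the risk bound:} Theorem \ref{thm:risk} loses logarithmic factors and has a polynomially small failure probability. This costs nothing in the $\tilde O$ regret bounds, but it does not recover the sharper regression bounds of \citet{tb} quoted by KI.
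\item \textbf{Lower bound:} KI also give a lower bound for EtC on a three-armed instance (their Theorem 5). That is a separate result, and we do not reprove it.
\end{itemize}

\section{Comparison with Earlier Proofs}

The model, the algorithms and the regret statements are due to KI. Lemma \ref{lem:regret} is the usual explore-then-commit decomposition, which they also use. Lemma \ref{lem:net} is a standard net argument; compare Lemma 9 of \citet{bllt}.

The variance rate $V_k(N)$ is due to \citet{bllt}, who remove one column of $\bX$ at a time and apply the Sherman--Morrison formula. \citet{tb} split the coordinates into a head and a tail, and solve for the head of $\hat\theta$ as a weighted ridge estimator. \citet{ls} organize the same split around two geometric properties of the design, and Lemma \ref{lem:design} is of that kind. \citet{bs} treat general norms by duality, with a slower rate in the Euclidean case. We borrow the split, but we use no matrix inversion identity and never solve for the head.

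The argument closest to ours is that of \citet{cl}. For Gaussian designs, they combine a bound like \eqref{eq:gram} with a deviation inequality for quadratic processes. They obtain a risk bound of order $(s_k\|\theta\|^2+\|\xi\|^2)/N$ for arbitrary noise, and our proof of Theorem \ref{thm:risk} follows their idea up to \eqref{eq:op}. That bound does not tend to zero for random noise. Our additional step is to use it for only $k$ rows of $\Sigma^{1/2}\bX^+$. We then reuse \eqref{eq:iso} for the stopping rule, where it replaces the inequality of \citet{kl}.

\section{Proofs on Risk Bounds}

\subsection{Concentration}

We use three textbook facts from \citet{v}.
\begin{itemize}
\item[(F1)] A $\kappa$-sub-Gaussian $Y$ satisfies $\|Y^2\|_{L^q}\le C\kappa^2q$ for $q\ge1$, with an absolute constant $C$ (Proposition 2.5.2).
\item[(F2)] Let $Y_j$ be independent, $\kappa$-sub-Gaussian and of unit variance, and let $\alpha_j\ge0$ be summable. For $y>0$, with probability at least $1-2e^{-y}$,
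\[
\Big|\sum_j\alpha_j(Y_j^2-1)\Big|\le C_\kappa\Big(\sqrt{y\textstyle\sum_j\alpha_j^2}+y\max_j\alpha_j\Big).
\]
This is Bernstein's inequality (Theorem 2.8.2). Infinite sums follow by taking limits.
\item[(F3)] There is a set of at most $9^d$ unit vectors in $\R^d$ such that every symmetric matrix $M$ satisfies $\|M\|_\op\le2\max_v|\langle v,Mv\rangle|$, where $v$ ranges over the set (Corollary 4.2.13 and Exercise 4.4.3).
\end{itemize}

\begin{lemma}\label{lem:net}
Let $z_1,z_2,\ldots\in\R^d$ have entries that are jointly independent, $\kappa_x$-sub-Gaussian and of unit variance. Let $\alpha_j\ge0$ have sum $\alpha\in(0,\infty)$ and maximum $\alpha_*$. If $d\le u\le\alpha/\alpha_*$, then with probability at least $1-2e^{-u}$,
\[
\Big\|\frac1\alpha\sum_j\alpha_jz_jz_j^\top-I_d\Big\|_\op\lesssim\sqrt{u\alpha_*/\alpha}.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, apply (F2) to $Y_j=\langle z_j,v\rangle$ with $y=4u$. Since $\sum_j\alpha_j^2\le\alpha\alpha_*$ and $u\alpha_*\le\alpha$, the deviation is $O(\sqrt{u\alpha\alpha_*})$. Take a union bound over the set in (F3), using $9^de^{-4u}\le e^{-u}$.
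\end{proof}

From now on we work in the eigenbasis of $\Sigma$. The $j$-th column of $\bX$ is then $\sqrt{\lambda_j}\,z_j$, where the matrix $Z=(z_1,z_2,\dots)$ has independent entries.

\subsection{Proof of Lemma \ref{lem:design}}

Write $s=s_k$ and $Q=\sum_{j>k}\lambda_j^2$. We cut the coordinates at $m=\lceil N/\ell^2\rceil$. The hypothesis gives $k\ell^2\le m\le 2N/\ell^2$ and $Q\le s^2/(N\ell^4)$. By the Cauchy--Schwarz inequality and the monotonicity of $\lambda_j$, respectively,
\[
s-s_m\le\sqrt{mQ}\le\frac s2,\qquad
\lambda_{m+1}\le\sqrt{\frac Q{m-k}}\le\frac{\sqrt2\,s}{N\ell}\le\frac{3s_m}{N\ell}.
\]
In particular, $s_m>0$ and $m<p$. We apply Lemma \ref{lem:net} twice. Since $N\ge m\ge\ell^2$, the total failure probability is at most $4e^{-\ell^2}$.

First take the columns $z_j$, $j>m$, with weights $\lambda_j$ and $d=u=N$. The error in Lemma \ref{lem:net} is $O(\ell^{-1/2})\le1/2$, so
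\begin{equation}\label{eq:tail}
(s/4)I_N\preceq\sum_{j>m}\lambda_jz_jz_j^\top\preceq2sI_N .
\end{equation}
Since $\bX\bX^\top=\sum_j\lambda_jz_jz_j^\top$, this proves \eqref{eq:gram}.

Next take the $N$ rows of $(z_1,\dots,z_m)$, with equal weights and $d=u=m$. The error is $O(1/\ell)$. Thus every $h$ supported on the first $m$ coordinates satisfies
\[
\big|\|\bX h\|/\sqrt N-\|h\|_\Sigma\big|\lesssim\|h\|_\Sigma/\ell .
\]
Write $v=h+g$, where $h$ keeps the first $m$ coordinates of $v$. Then $\|h\|_\Sigma\le\|v\|_\Sigma$. By \eqref{eq:tail} and the bound on $\lambda_{m+1}$, both $\|\bX g\|/\sqrt N$ and $\|g\|_\Sigma$ are at most $\sqrt{2s/N}\,\|v\|$. The triangle inequality gives \eqref{eq:iso}. \qed

\subsection{Proof of Theorem \ref{thm:risk}}

Write $s=s_k$, and work on the event that \eqref{eq:gram} and \eqref{eq:iso} hold. This event depends only on $\bX$. Absorbing the term $\|v\|_\Sigma/\ell$ in \eqref{eq:iso} gives
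\begin{equation}\label{eq:lower}
N\|v\|_\Sigma^2\lesssim\|\bX v\|^2+s\|v\|^2\qquad\text{for all }v.
\end{equation}
We have $\hat\theta-\theta=(\bX^+\bX-I)\theta+\bX^+\xi$.

\medskip\noindent\textbf{Bias.}
The first term lies in the kernel of $\bX$ and has norm at most $\|\theta\|$. By \eqref{eq:lower}, its squared $\Sigma$-norm is $O(s/N)$.

\medskip\noindent\textbf{Variance.}
For $y\in\R^N$, \eqref{eq:gram} gives $\bX\bX^+y=y$ and $\|\bX^+y\|^2=\langle y,(\bX\bX^\top)^{-1}y\rangle\le4\|y\|^2/s$. The $j$-th row of $\Sigma^{1/2}\bX^+$ is $w_j:=\lambda_j(\bX\bX^\top)^{-1}z_j$. Hence \eqref{eq:lower} with $v=\bX^+y$ yields
\begin{equation}\label{eq:op}
\sum_j\langle w_j,y\rangle^2=\|\bX^+y\|_\Sigma^2\lesssim\|y\|^2/N .
\end{equation}
We now have two bounds for each row, the first from \eqref{eq:op} with $y=w_j$ and the second from \eqref{eq:gram}:
\[
\|w_j\|^2\lesssim1/N\qquad\text{and}\qquad\|w_j\|^2\lesssim\lambda_j^2\|z_j\|^2/s^2 .
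\]
Set $w_j=0$ outside the event, so that both bounds always hold.

Given $\bX$, the entries of $\xi$ are independent, so $\langle w_j,\xi\rangle$ is $\kappa_\xi\|w_j\|$-sub-Gaussian. Also, $\|z_j\|^2$ has $L^\ell$-norm $O(\ell N)$ by (F1). Apply Minkowski's inequality and (F1), and use the first bound for $j\le k$ and the second for $j>k$:
\[
\Big\|\sum_j\langle w_j,\xi\rangle^2\Big\|_{L^\ell}
\lesssim\ell\sum_j\big\|\,\|w_j\|^2\big\|_{L^\ell}
\lesssim\ell\Big(\frac kN+\frac{\ell N}{s^2}\sum_{j>k}\lambda_j^2\Big)\le\ell^2V_k(N).
\]
By Markov's inequality, the sum exceeds $e^3$ times its $L^\ell$-norm with probability at most $e^{-3\ell}=T^{-3}$. On our event, the sum equals $\|\bX^+\xi\|_\Sigma^2$. The total failure probability is at most $4e^{-\ell^2}+T^{-3}\le T^{-2}$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

Comparison with an integral gives $\tr(\Sigma)\asymp S$. The first $T$ eigenvalues sum to $O(\ell)$ in Example 1, and to $O(T^{1-b})$ in Example 2, where $c>1$. Both sums are $o(S)$. Hence $s_k\asymp S$ for every $k\in[T]$.

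In Example 1, take $k=\lceil N/S\rceil$. Then $\sum_{j>k}\lambda_j^2\lesssim1/k\le S/N$, so $V_k(N)\lesssim1/N+1/S\le\Err(N)^2$.

In Example 2, take $k=\lceil S\rceil$. Writing $j^{-2b}=j^{-1}j^{1-2b}$, we get
\[
\sum_{j>k}\lambda_j^2\lesssim\ell\max\{S^{1-2b},p^{1-2b}\}\lesssim S^3/T^2 .
\]
The last step holds because $S^3/S^{1-2b}=T^{2c(1-b^2)}$ and $S^3/p^{1-2b}\asymp T^{c(2-b)}$, and both exponents exceed $2$. Thus $V_k(N)\lesssim S/N+NS/T^2\le2S/N$. \qed

\section{Proofs for EtC}\label{app:etc}

\subsection{From Estimation Error to Regret}

\begin{lemma}\label{lem:regret}
Suppose Assumption \ref{as:sg}, and let $\Delta=\max_i\|\hat\theta^{(i)}-\theta^{(i)}\|_{\Sigma^{(i)}}$. Both algorithms satisfy
\[
R(T)\lesssim\sqrt\ell\;\Ep\min\{T,\;T_0+T\Delta\}.
\]
In particular, $R(T)=\tilde O(T)$.
\end{lemma}

\begin{proof}
For fixed $v_1,\dots,v_K$, the variables $Y_i=\langle X^{(i)}(t),v_i\rangle$ are $\kappa$-sub-Gaussian with $\kappa=\kappa_x\max_i\|v_i\|_{\Sigma^{(i)}}$. Jensen's inequality gives $\exp(u\,\Ep\max_i|Y_i|)\le2Ke^{\kappa^2u^2/2}$ for $u>0$. Optimizing $u$ gives $\Ep\max_i|Y_i|\le\kappa\sqrt{2\log(2K)}\lesssim\kappa\sqrt\ell$.

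The regret of any round is at most $2\max_i|Y_i|$ with $v_i=\theta^{(i)}$. If $t>T_0$, the choice is greedy, so the same bound also holds with $v_i=\hat\theta^{(i)}-\theta^{(i)}$. The first $t-1$ rounds determine whether $t>T_0$ and, if so, the estimates. They are independent of the contexts in round $t$. Conditionally on them, the expected regret of round $t$ is therefore $O(\sqrt\ell)$, and it is also $O(\sqrt\ell\,\Delta)$ when $t>T_0$. Sum over $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:etc}}

Recall that $\Err(N^*)\le L/T$. Suppose that $L\ge T$, or that some arm satisfies (b) with $V_k(N^*)>\ell^{-4}$. In either case $T=\tilde O(L)$, so the bound $R(T)=\tilde O(T)$ suffices.

Otherwise, Theorem \ref{thm:risk} shows that every arm satisfies (a). Then $\Delta=\tilde O(L/T)$ with probability at least $1-K/T$. Lemma \ref{lem:regret} gives $R(T)=\tilde O(L+K)=\tilde O(L)$.

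For the function \eqref{eq:err}, the condition $KN\ge T\,\Err(N)$ amounts, up to constants, to $(KN)^3\ge KST^2$ and $KN\ge T\sqrt\rho$. Rounding to a multiple of $K$ adds at most $K\le(KST^2)^{1/3}$. Thus $L\asymp\max\{(KST^2)^{1/3},T\sqrt\rho\}$, which gives the two stated rates. \qed

\section{Proofs for AEtC}\label{app:aetc}

\subsection{Proof of Lemma \ref{lem:plug}}

\noindent\textbf{Part (i).}
We have $\hat S=\sum_{n,j}(\lambda_j/N)Z_{nj}^2$. Lemma \ref{lem:net} with $d=1$ and $u=\ell^2$ gives $\hat S/\tr(\Sigma)=1+O(\ell/\sqrt S)$, so $\hat S\asymp S$. Whenever $\hat B$ is defined, the minimality of $\hat k$ gives
\begin{equation}\label{eq:khat}
\hat B=\tilde\lambda_{\hat k}>\hat S/N\ge\tilde\lambda_{\hat k+1}.
\end{equation}

\noindent\textbf{Part (ii).}
Let $k=k(N)$ be as in Proposition \ref{prop:ex}. Both $V_k(N)$ and $s_k/N$ are $O(\ell^{-6})$. Hence Lemma \ref{lem:design} applies, and the right side of \eqref{eq:iso} is $O(1/\ell)$ for unit vectors $v$. By the Courant--Fischer formula,
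\[
\big|\hat\lambda_j^{1/2}-\lambda_j^{1/2}\big|\lesssim1/\ell\qquad\text{for all }j.
\]
As $\lambda_j\asymp1$ for $j\le\tau+1$, we get $\hat\lambda_1\asymp1$ and $\hat\beta=\beta+O(1/\ell)$. Therefore $\tilde\lambda_j\asymp\lambda_j$ whenever $\log j\lesssim\ell$. It follows that
\begin{equation}\label{eq:squares}
\sum_{k<j\le p}\tilde\lambda_j^2\asymp\sum_{k<j\le p}\lambda_j^2 .
\end{equation}
Indeed, in Example 2 this holds term by term. In Example 1, both $\beta$ and $\hat\beta$ are $1+o(1)$, so the two sides are of order $k\tilde\lambda_k^2$ and $k\lambda_k^2$, and $k\le T$.

Next, $\tilde\lambda_1\asymp1$ and $\tilde\lambda_T\asymp\lambda_T\le T^{-1}\sum_{j\le T}\lambda_j=o(S/T)$. Hence $\tilde\lambda_1>\hat S/N\ge\tilde\lambda_T$. So $1\le\hat k<T<p$, and the statistics are defined. By \eqref{eq:khat},
\[
\hat B\le2^{\hat\beta}\tilde\lambda_{\hat k+1}\lesssim S/N .
\]
Finally, \eqref{eq:khat} says that $1/N<N\tilde\lambda_j^2/\hat S^2$ exactly when $j\le\hat k$. Using \eqref{eq:squares} and $\hat S\asymp s_k$, we conclude that
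\[
\hat V=\sum_{j\le p}\min\Big\{\frac1N,\frac{N\tilde\lambda_j^2}{\hat S^2}\Big\}
\le\frac kN+\frac N{\hat S^2}\sum_{k<j\le p}\tilde\lambda_j^2\lesssim V_k(N)\lesssim\Err(N)^2 .
\]
The total failure probability is at most $6e^{-\ell^2}\le T^{-2}$. \qed

\subsection{Proof of Theorem \ref{thm:aetc}}

Choose a constant $q\ge3$ with $C_T\le\ell^q$. Since $R(T)=\tilde O(T)$, we may assume $L\le T\ell^{-q}$. Then $\Err(N^*)\le L/T\le\ell^{-q}$, and in particular $N^*\ge\ell^{2q}S$.

For every $N\le T/K$, define the samples of each arm as if cyclic exploration had never stopped. Up to round $T_0$, these are the data that AEtC sees. There are at most $T$ pairs $(i,N)$. Apply Lemma \ref{lem:plug} to all of them, and apply Theorem \ref{thm:risk} with $k=k(N)$ to those with $V_{k}(N)\le\ell^{-4}$. All conclusions hold together with probability at least $1-2/T$, and we work on this event.

\medskip\noindent\textbf{Length of the exploration phase.}
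Let $N^*\le N\le T/K$. By Lemma \ref{lem:plug}, there is a constant $C_0\ge1$ such that every arm has its statistics defined and satisfies
\[
C_T\hat S\le C_0\ell^qS<N,\qquad T\sqrt{\hat B+\hat V}\le C_0T\,\Err(N^*)\le C_0KN^* .
\]
So all arms pass the test if, in addition, $N\ge C_0N^*$. The grid has a point in $[C_0N^*,4C_0N^*]$, and $4C_0N^*\le T/K$ because $L\le T\ell^{-q}$. Hence $T_0\le4C_0L$.

\medskip\noindent\textbf{Error in the exploitation phase.}
The test is passed at $\hat N=T_0/K$. Lemma \ref{lem:plug}(i) therefore gives
\[
S/\hat N\lesssim\hat B\le(T_0/T)^2\lesssim(L/T)^2 .
\]
Also $\rho\le\Err(N^*)^2\le(L/T)^2$. Thus $\Err(\hat N)\lesssim L/T\le\ell^{-3}$. By Proposition \ref{prop:ex}, $V_{k(\hat N)}(\hat N)\lesssim\ell^{-6}$, so our event includes the conclusion of Theorem \ref{thm:risk} at $\hat N$. It gives $\Delta\lesssim\ell\,\Err(\hat N)\lesssim\ell L/T$.

\medskip
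We have shown that $T_0+T\Delta\lesssim\ell L$ with probability at least $1-2/T$. Lemma \ref{lem:regret} gives $R(T)\lesssim\sqrt\ell\,(\ell L+2)=\tilde O(L)$. \qed

\end{document}
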